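# LEAST-NORM SOLUTIONS IN POLYNOMIAL TIME FOR VARIATIONAL INEQUALITIES ON POLYHEDRA WITH GLOBALLY PSEUDOMONOTONE POLYNOMIAL OPERATORS OF FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Nguyen Thanh Hao, the Tikhonov regularization of a continuous pseudomonotone variational inequality converges exactly when the problem is solvable, and its limit is the least-norm solution. We make both conclusions effective when the constraint set is a rational polyhedron, possibly unbounded, and the operator is a polynomial map of fixed degree, with rational coefficients, that is pseudomonotone on the whole space. Solvability can be decided, and the least-norm solution located within distance $2^{-k}$, in time polynomial in $k$ and the input length. In this class, feasibility implies solvability and the least-norm solution has at most singly exponential norm. On polytopes, the dual gap function gives a Hölder error bound whose exponent depends only on the degree.

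*2020 Mathematics Subject Classification.* 49J40, 90C33, 90C23, 68Q25.

*Key words and phrases.* Variational inequality, pseudomonotone polynomial operator, Tikhonov regularization, least-norm solution, error bound, polynomial-time algorithm.

## 1. Introduction

We first fix the problem and the classes of operators.

**Definition 1.1.** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:K\to\mathbb R^n$. A point $x\in K$ solves the variational inequality $\mathrm{VI}(K,F)$ if $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. We write $\mathrm{SOL}(K,F)$ for the set of such points.*

**Definition 1.2.** *On a convex set $D$, an operator $F$ is called*

(a) *monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in D$;*

(b) *pseudomonotone if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for $x,y\in D$;*

(c) *quasimonotone if $\langle F(x),y-x\rangle$ and $\langle F(y),x-y\rangle$ are never both positive for $x,y\in D$.*

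Throughout, we put
$$\psi_x(y)=\langle F(y),y-x\rangle .$$

**Theorem 1.1** (see [7, Sections 2.2 and 2.3]). *Let $F$ be continuous and pseudomonotone on $K$. A point $x\in K$ is a solution if and only if $\psi_x\ge0$ on $K$. The solution set is closed and convex, and it is nonempty when $K$ is bounded.*

A solvable problem therefore has a unique solution $\bar x$ of least norm. The next result answered a question of Facchinei and Pang [7, Remark 12.2.4].

**Theorem 1.2** (Hao [10, Theorem 2.1 and its proof]). *Let $F$ be continuous and pseudomonotone on $K$. Then $\mathrm{VI}(K,F)$ is solvable if and only if there are points $x(\varepsilon)\in\mathrm{SOL}(K,F+\varepsilon I)$, $\varepsilon>0$, that stay bounded as $\varepsilon\to0^+$. In that case every choice of these points satisfies $\|x(\varepsilon)\|\le\|\bar x\|$ and $x(\varepsilon)\to\bar x$.*

This gives a test for solvability and a way to reach $\bar x$, but only in the limit. It does not say how large a bounded trajectory can be or how small $\varepsilon$ must be. Moreover, $F+\varepsilon I$ need not be pseudomonotone [17]. We ask the following. *For which nonlinear pseudomonotone problems can one efficiently decide whether the trajectory converges, and compute its limit?*

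Monotone linear complementarity problems are solvable in polynomial time [12]. For Lipschitz operators on bounded sets satisfying the Minty condition, Anagnostides, Farina, Sandholm and Zhang [2] find a point with exponentially small residual in polynomial time. Such a point can be far from every solution (Example 5.1). The closest earlier result concerns gradients of convex polynomials.

**Theorem 1.3** (Slot, Steurer and Wiedmer [16]). *If a convex polynomial with rational coefficients is bounded below on a nonempty rational polyhedron, it has a minimizer whose norm is at most exponential in a polynomial of the input length. In polynomial time, one can decide boundedness and find a point whose value is within $2^{-k}$ of the minimum.*

We answer the question when $K$ is a rational polyhedron and $F$ is a polynomial map of fixed degree, with rational coefficients, that is pseudomonotone on all of $\mathbb R^n$. Section 2 gives a solvability criterion and a bound on $\bar x$. Section 3 gives an error bound on polytopes with an exponent independent of $n$. The main result, Theorem 4.1, decides solvability and approximates $\bar x$ *in distance* in polynomial time. Section 5 contains examples.

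To our knowledge these results are new even for monotone cubic operators. They cover the minimization of globally pseudoconvex polynomials, and saddle problems for globally convex–concave polynomials, over polyhedra. Unlike [16], we keep the degree fixed. Pseudomonotonicity is a promise on the input, since recognizing it is NP-hard [1].

The proof of Theorem 1.3 uses a positive semidefinite Hessian, which is not available here. We use parity instead: for a nonzero quasimonotone polynomial map, $\psi_x\ge0$ on $\mathbb R^n$ exactly when $F$ vanishes at $x$ to odd order. Related rigidity properties of the leading forms of quasiconvex polynomials appear in [1] and [3].

## 2. Solvability theorem

From now on, $F$ is a polynomial map of degree at most $d$, and $K$ is a nonempty polyhedron with recession cone $K_\infty$. The data are *rational of size $\sigma$* if $F$ and the inequalities defining $K$ have rational coefficients, and $\sigma\ge2$ bounds $n$ plus their total bit length. The letters $C$ and $c$ denote positive constants depending only on $d$.

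**Theorem 2.1.** *Let $K$ be a nonempty polyhedron and let $F$ be a polynomial map of degree at most $d$ that is pseudomonotone on $\mathbb R^n$. The following are equivalent:*

(i) *$\mathrm{SOL}(K,F)\ne\emptyset$;*

(ii) *there is $a\in K$ with $\langle F(a),v\rangle\ge0$ for all $v\in K_\infty$.*

*If they hold and the data are rational of size $\sigma$, then $\|\bar x\|\le2^{\sigma^C}$.*

For a cone $K$, condition (ii) is feasibility of the complementarity problem. Existence theorems of this kind are known for affine pseudomonotone maps [8] and for convex polynomial programs [4].

We use the following conventions for rational data. The letter $M$ denotes a number of the form $2^{\sigma^C}$. The values of $M,C,c$ may change from line to line, and those in a conclusion may depend on those in the hypothesis. A rational vector or polynomial is *short* if its bit length is at most $\sigma^C$. An affine subspace is short if it is defined by short equations. A bounded number of operations of rational linear algebra preserves shortness.

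The *pull-back* of $F$ by an affine map $s\mapsto a+Ts$ is $s\mapsto T^{\top}F(a+Ts)$. This operation preserves pseudomonotonicity, quasimonotonicity and the values of $\psi$. Pulling back to the affine hull of $K$ lets us assume, when convenient, that $K$ has interior points.

The first lemma collects standard facts.

**Lemma 2.1.** *For rational data, the following hold.*

(a) *Consider a finite system of linear inequalities with short coefficient vectors and real right-hand sides. If it is consistent, the distance from any point to its solution set is at most $M$ times the largest violation at that point. If it is inconsistent and the right-hand sides are short, the largest violation is everywhere at least $1/M$.*

(b) *$K$ is the sum of the convex hull of finitely many short points and a cone generated by finitely many short vectors.*

(c) *A short affine subspace $A$ contains a set $Z_A$ of polynomially many short points such that every polynomial of degree at most $d+1$ vanishing on $Z_A$ vanishes on $A$. If $K$ is a polytope with interior points, such a set $Z$ for $A=\mathbb R^n$ can be computed inside $K$ in polynomial time, and*
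$$|P(y')|\le M\rho^{-d-1}\max_{z\in Z}|P((1-\rho)y+\rho z)|$$
*whenever $\deg P\le d+1$, $\|y\|,\|y'\|\le M$ and $0<\rho\le1$.*

(d) *Let $q\ge0$ be a nonzero short polynomial of degree at most $d$. Within distance $(d+1)\sqrt n$ of any point there is an integer point $y$ with $q(y)\ge1/M$.*

Part (a) is Hoffman's bound [11] and Farkas' lemma with the usual determinant estimates, which do not depend on the number of inequalities. For these estimates and for (b), see [15, Chapter 10]. For (c), interpolate on the barycentric lattice of order $d+1$ in a short simplex. For (d), note that $q$ cannot vanish on a grid with $d+1$ values in each coordinate.

Call $x$ a *Minty point* if $\psi_x\ge0$ on $\mathbb R^n$. Call $\xi$ a *normal at $x$* if $\psi_x(y)\ge0$ whenever $\langle\xi,y-x\rangle>0$. The *order* of $F$ at $x$ is the degree of the first nonzero homogeneous term of $h\mapsto F(x+h)$.

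**Lemma 2.2.** *Let $F\not\equiv0$ be a polynomial map that is quasimonotone on $\mathbb R^n$.*

(a) *If the order at $x$ is odd, then $x$ is a Minty point. If it is even, then $\psi_x$ takes negative values in every neighborhood of $x$.*

(b) *Suppose that $x$ is not a Minty point, $\xi$ is a normal at $x$, $\langle\xi,h\rangle<0$, and $F$ is not identically zero on $x+\mathbb Rh$. Then $\psi_x(x+th)<0$ for all small $t>0$.*

(c) *If $x$ and $x+v$ are Minty points, then $\langle F,v\rangle\equiv0$.*

*Proof.* By quasimonotonicity, every limit of vectors $t_jF(y_j)$ with $t_j>0$ and $y_j\to x$ is a normal at $x$. Let $k$ be the order at $x$, and let $F_k$ be the corresponding term. Every value of $F_k$ is then a normal. Also, $F_k$ is quasimonotone, being the limit of $t^{-k}F(x+t\,\cdot)$ as $t\to0^+$.

(a) If $k$ is odd, there are two opposite nonzero normals. Thus $\psi_x\ge0$ off a hyperplane, and hence everywhere.

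Let $k$ be even and put $g(h)=\langle F_k(h),h\rangle$. If $g\equiv0$, quasimonotonicity of $F_k$ at the pairs $(\pm h,\pm h')$ gives
$$\langle F_k(h),h'\rangle\,\langle F_k(h'),h\rangle\equiv0 .$$
One factor is then the zero polynomial, so $F_k\equiv0$, which is false. Hence $g$ is a nonzero odd polynomial. The assertion follows from $\psi_x(x+th)=t^{k+1}g(h)+O(t^{k+2})$.

(b) Here $k$ is even. Suppose that two nonzero normals $\xi,\xi'$ are not positively proportional. On the nonempty open set where $\langle\xi,h\rangle>0>\langle\xi',h\rangle$, we have $g(h)\ge0$ and $g(-h)\ge0$. This forces $g\equiv0$, a contradiction. Therefore the first nonzero coefficient of $t\mapsto F(x+th)$, which is a normal, is a positive multiple of $\xi$. This proves (b).

(c) Assume $v\ne0$. All points of $[x,x+v]$ are Minty points. Along a line, the order is constant outside a finite set. By (a), all but finitely many points of $x+\mathbb Rv$ are Minty points. Letting $t\to\pm\infty$ in $\psi_x-t\langle F,v\rangle\ge0$ gives the result. □

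In particular, for a pseudomonotone polynomial map, the Minty points are exactly the zeros.

**Lemma 2.3.** *Let $F$ be pseudomonotone on $\mathbb R^n$, let $\pi$ be the orthogonal projection onto a linear subspace $W$, and let $a\in\mathbb R^n$. Suppose that the map*
$$W\ni u\mapsto\pi F(a+u)\tag{2.1}$$
*is zero or has even degree. Then $\pi F=q\beta$ on $\mathbb R^n$, where $q\ge0$ is a nonzero polynomial and $\beta:\mathbb R^n\to W$ is affine.*

*If $\pi F\not\equiv0$, then $q$ is unique up to a positive constant. If (2.1) is zero, then $\beta(a)=0$. If $F,W,a$ are short, then $q,\beta$ can be taken short.*

*Proof.* If $\pi F\equiv0$, take $q=1$ and $\beta=0$. Assume otherwise, and put
$$\Psi(u,y)=\langle F(a+u),y-a-u\rangle\qquad(u\in W,\ y\in\mathbb R^n).$$
If $\Psi\equiv0$, then $a+W$ consists of zeros of $F$, and Lemma 2.2(c) gives $\pi F\equiv0$. So $\Psi$ has a leading homogeneous part $\Theta$ with respect to $u$, of some degree $k$. It is affine in $y$. Pseudomonotonicity at $a+tu$ and $y$, with $t\to+\infty$, shows that
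$$\Theta(u,y)>0\quad\Longrightarrow\quad\langle F(y),u\rangle\le0.\tag{2.2}$$

Suppose that $k$ is even. If $\Theta$ took a positive value, (2.2) applied to $\pm u$ would make $\langle F(y),u\rangle$ vanish on an open set, which is excluded. Thus $\Theta\le0$, and so $\Theta$ does not depend on $y$. Consequently $F(a+u)$ has degree less than $k$, whereas $\langle F(a+u),u\rangle$ has degree $k$. Then (2.1) has odd degree $k-1$, contrary to assumption. Hence $k$ is odd, and (2.2) yields
$$\Theta(u,y)\langle F(y),u\rangle\le0\quad\text{for all }u,y.\tag{2.3}$$

Take orthonormal coordinates in $W$. Write $\pi F=q_0b$, where the components of $b$ have no common factor and $b_1\not\equiv0$. The polynomial $N(u,y)=\langle b(y),u\rangle$ is irreducible. Division with respect to $u_1$ gives $b_1^k\Theta=NQ+S$, with $S$ independent of $u_1$.

If $q_0(y)b_1(y)\neq0$, then (2.3) shows that $\Theta(\cdot,y)$ vanishes on the hyperplane $N(\cdot,y)=0$. Therefore $S\equiv0$. As $N$ does not divide $b_1$, we obtain $\Theta=pN$ for a polynomial $p$. By (2.3), $pq_0\le0$.

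Choose $u_0$ with $\Theta(u_0,\cdot)\not\equiv0$ and put $\lambda=-p(u_0,\cdot)$. This is a nonzero affine function, and $\lambda q_0\ge0$. Hence $q_0=\lambda q$ for a polynomial $q\ge0$. The map $\beta=\lambda b$ is affine, because $pN$ is affine in $y$. This is the required factorization.

If (2.1) is zero, then $\Theta(\cdot,a)\equiv0$. So $b(a)=0$ or $\lambda(a)=0$, and in both cases $\beta(a)=0$.

If $q\beta=q'\beta'$, then corresponding nonzero components of $\beta$ and $\beta'$ are affine functions with nonnegative product. They are positively proportional, which gives uniqueness.

For short data, choose $u_0$ short. Then $q=-\langle F,u_0\rangle/\Theta(u_0,\cdot)$ and $\beta=\pi F/q$ are short. □

We shall use this lemma mainly as follows. Let $A$ be an affine subspace and $L$ a linear subspace such that
$$A+L=A,\qquad\langle F(y),w\rangle=0\quad(y\in A,\ w\in L).\tag{2.4}$$
Applying Lemma 2.3 at each point of $A$, we get
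$$\langle F,w\rangle=q\,\ell_w,\qquad\psi_{x+w}=\psi_x-q\,\ell_w\qquad(w\in L),\tag{2.5}$$
where $\ell_w=\langle\beta,w\rangle$ vanishes on $A$. In particular, $\ell_w$ is invariant under translations by $L$.

Put $L_0=\{w\in L:\ell_w\equiv0\}$. Call $x$ *flat* if $\ell_u(x)=0$ for some $u\in L\setminus L_0$. When $L\ne L_0$, every point of $A$ is flat.

**Lemma 2.4.** *Let $F$ be pseudomonotone on $\mathbb R^n$, let (2.4) hold, and let $L\ne L_0$. Then $q(x)>0$ whenever $F(x)\ne0$. Define*
$$\alpha_x(y)=\langle F(x),y-x\rangle/q(x)\ \text{ if }F(x)\ne0,\qquad\alpha_x=0\ \text{ if }F(x)=0 .$$
*For every flat point $x$:*

(a) *$\psi_x\ge q\alpha_x$ on $\mathbb R^n$. Consequently, if $w\in L$, $x+w\in K$ and $\ell_w\le\alpha_x$ on $K$, then $x+w\in\mathrm{SOL}(K,F)$.*

(b) *If $w\in L$ and $\ell_w(x)=0$, then $\alpha_{x+w}=\alpha_x-\ell_w$.*

(c) *If $F$ and $q$ are short and $\|x\|\le M$, then $\|\nabla\alpha_x\|\le M$.*

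*Proof.* Let $u\in L\setminus L_0$, and suppose that $F(x)\ne0$ and $q(x)\ell_u(x)=0$. By (2.5), the polynomial $t\mapsto\langle F(x+tu),u\rangle$ does not change sign. By pseudomonotonicity, it is nonnegative for $t>0$ and nonpositive for $t<0$. So it is identically zero. Also, the gradient of $\langle F,u\rangle$ at $x$ equals $q(x)\nabla\ell_u$, because $\nabla q$ vanishes at the zeros of $q$.

The functions $\langle F(y),y'-y\rangle$ and $\langle F(y'),y-y'\rangle$ vanish at $(y,y')=(x,x+tu)$ and are never both positive. The first has nonzero gradient there, so the gradient of the second is a nonpositive multiple of it. Comparing derivatives in $y$ gives
$$F(x+tu)=\lambda_t\big(F(x)-tq(x)\nabla\ell_u\big),\qquad\lambda_t\ge0 .$$
Pseudomonotonicity at $x+tu$ and $y$ now shows that
$$\langle F(x),y-x\rangle\ge tq(x)\ell_u(y)\quad\Longrightarrow\quad\psi_x(y)\ge tq(y)\ell_u(y).\tag{2.6}$$
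If $q(x)=0$, then (2.6) forces $q\ell_u$ to vanish on a half-space, which is impossible. This proves the first assertion.

(a) If $F(x)=0$, then $x$ is a Minty point. Otherwise take $u\in L\setminus L_0$ with $\ell_u(x)=0$. When $\ell_u(y)\ne0$, choose $t$ giving equality on the left of (2.6). This gives $\psi_x(y)\ge q(y)\alpha_x(y)$, and continuity covers the remaining $y$. The consequence follows from (2.5) and Theorem 1.1.

(b) Put $x'=x+w$, and take $u$ as in (a). Each of the functions $\alpha=\alpha_{x'}$ and $\alpha=\alpha_x-\ell_w$ vanishes on $x'+\mathbb Ru$ and satisfies $\psi_{x'}\ge q\alpha$. Fix $y$ with $\langle F(y),u\rangle\ne0$, and pull $F$ back by
$$(t,s)\mapsto x'+tu+s(y-x').$$
Writing $q$ also for its restriction, the resulting map $P$ satisfies
$$P_1=\ell_u(y)\,sq,\qquad\psi_{(0,0)}\ge\alpha(y)\,sq.\tag{2.7}$$
Hence $(\alpha(y)/\ell_u(y),0)$ is a Minty point of $P$. Since $P_1\not\equiv0$, Lemma 2.2(c) shows that the two choices of $\alpha$ agree at $y$. Such points $y$ are dense.

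(c) Let $g=\nabla\alpha_x\ne0$. Apply Lemma 2.1(d) at $x+2(d+1)\sqrt n\,g/\|g\|$. The resulting point $y$ satisfies $\|g\|\le\alpha_x(y)\le\psi_x(y)/q(y)\le M$. □

**Lemma 2.5.** *Let $F$ be short and pseudomonotone on $\mathbb R^n$, and put $L=\{w:\langle F,w\rangle\equiv0\}$. If $F$ has a zero, its zero set is $x_0+L$ for some $x_0$ with $\|x_0\|\le M$.*

*Proof.* By Lemma 2.2, the zero set is $x_0+L$, and we may take $x_0\perp L$. Assume $R=\|x_0\|\ge1$ and put $v=x_0/R$. Since $x_0$ is a Minty point,
$$\langle F(y),v\rangle\le MR^{-1}(1+\|y\|)^{d+1}\quad\text{for all }y.\tag{2.8}$$

Start with $W_0=\mathbb R^n$. If the map (2.1) for $a=0$ and $W=W_j$ has odd degree $k_j$, let $T_j$ be its leading homogeneous part, and put
$$W_{j+1}=\{w\in W_j:\langle T_j(u),w\rangle=0\ \text{ for all }u\in W_j\}.$$
The degrees decrease strictly. After at most $d$ steps we reach a subspace $W$ to which Lemma 2.3 applies. All these subspaces are short.

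We show by induction that $\operatorname{dist}(v,W_j)\le MR^{-c}$. Suppose that the projection $w$ of $v$ onto $W_j$ satisfies $\|v-w\|\le M\delta$, where $\delta=R^{-c}$ and $c\le1$. Put $s=\delta^{-1/(d+1)}$. By (2.8),
$$\langle F(y),w\rangle\le M\qquad\text{for }\|y\|\le Ms.\tag{2.9}$$
Take $y=\pm su$ with $u\in Z_{W_j}$. Because $k_j$ is odd, we obtain $|\langle T_j(u),w\rangle|\le M/s$. Lemma 2.1(a) gives $\operatorname{dist}(w,W_{j+1})\le M/s$, which completes the induction.

On the last subspace $W$, write $\langle F,w\rangle=q\ell_w$ by Lemma 2.3. Again (2.9) holds for the projection $w$ of $v$. If $\nabla\ell_w\ne0$, apply Lemma 2.1(d) at $s\nabla\ell_w/\|\nabla\ell_w\|$. Then (2.9) gives $\|\nabla\ell_w\|\le M/s$. Thus $v$ lies within $MR^{-c}$ of
$$W'=\{w'\in W:\nabla\ell_{w'}=0\}.$$
For $w'\in W'$, the polynomial $\langle F,w'\rangle$ does not change sign, so one of $x_0\pm w'$ is a Minty point. By Lemma 2.2(c), $W'\subset L$. Therefore $1=\operatorname{dist}(v,L)\le MR^{-c}$, and $R\le M$. □

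*Proof of Theorem 2.1.* Any solution satisfies (ii).

(ii) ⇒ (i). We use induction on $\dim K$, the case of dimension zero being trivial. Assume that $K$ has interior points and that there is no solution.

For large $j$, take a solution $x_j$ on $K\cap\{\|x\|\le j\}$. Necessarily $\|x_j\|=j$. By Theorem 1.1, a cluster point $v\in K_\infty$ of $x_j/j$ satisfies $\langle F,v\rangle\le0$ on $K$. Condition (ii) and pseudomonotonicity give the reverse inequality on $a+\mathbb R_+v$. Hence (2.4) holds for $A=a+\mathbb Rv$ and $L=\mathbb Rv$.

Suppose first that $\langle F,v\rangle\equiv0$. The polyhedron $(K+\mathbb Rv)\cap(a+v^\perp)$ satisfies (ii) and has smaller dimension, so it has a solution $x$. This point also solves the problem on $K+\mathbb Rv$. Choose $t$ with $x+tv\in K$. Then $\psi_{x+tv}=\psi_x\ge0$ on $K$, a contradiction.

Otherwise $\ell_v\not\equiv0$, and $\ell_v\le0$ on $K$. The proper face $K_1=K\cap\{\ell_v=0\}$ contains $a$, so it has a solution $x$. This point is flat, and $\alpha_x\ge0$ on $K_1$. By Farkas' lemma, $\alpha_x\ge t\ell_v$ on $K$ for some $t\ge0$. Lemma 2.4(a) makes $x+tv$ a solution, again a contradiction.

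It remains to bound $\bar x$. Let $A$ be the affine subspace defined by the constraints active at $\bar x$, and let $L$ be the largest subspace satisfying (2.4). Both are short. The pull-back of $F$ to $A$ vanishes at $\bar x$. By Lemma 2.5, $\bar x=x_0+l$ with $x_0\in A$, $\|x_0\|\le M$ and $l\in L$.

If $L=L_0$, every point of $(x_0+L)\cap K$ is a solution, and Lemma 2.1(a) supplies one of norm at most $M$. Otherwise consider the system
$$w\in L,\qquad x_0+w\in K,\qquad\ell_w\le\alpha_{x_0}\ \text{ on }K .$$
It is satisfied by $l$, since $\alpha_{x_0}-\ell_l=\alpha_{\bar x}\ge0$ on $K$. By Lemmas 2.1(b) and 2.4(c), it is a finite linear system with short coefficient vectors and right-hand sides bounded by $M$. So it has a solution $w$ with $\|w\|\le M$. By Lemma 2.4(a), $x_0+w\in\mathrm{SOL}(K,F)$. □

## 3. Error bound theorem

For a polytope $K$, the *dual gap function* is
$$\gamma(x)=\max_{y\in K}\langle F(y),x-y\rangle .$$
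It is convex. For pseudomonotone $F$, it is nonnegative on $K$ and vanishes there exactly at the solutions.

**Theorem 3.1.** *Let $K$ be a nonempty polytope and let $F$ be a polynomial map of degree at most $d$ that is pseudomonotone on $\mathbb R^n$. If the data are rational of size $\sigma$, then*
$$\operatorname{dist}(x,\mathrm{SOL}(K,F))\le2^{\sigma^C}\gamma(x)^c\qquad\text{for all }x\in K,$$
*where $C,c>0$ depend only on $d$.*

For general polynomial systems, error bound exponents decrease exponentially with $n$; see [13]. We avoid this loss by applying the Łojasiewicz inequality only to maps of the plane.

**Lemma 3.1** (see [5, Proposition 2.6.2 and Theorem 2.6.6]). *Let $f,g\ge0$ be continuous semialgebraic functions on a closed semialgebraic set $X$, with $g=0$ wherever $f=0$. There are $\kappa,\theta>0$ such that $g(z)\le(2+\|z\|)^\kappa f(z)^\theta$ on $X$.*

**Lemma 3.2.** *Let $P=(P_1,P_2)$ be a quasimonotone polynomial map on $\mathbb R^2$, of degree at most $d$ in the variables $(t,s)$. Define $\psi$ from $P$, and put $\omega=\max_{0\le s\le1}(-\psi_0(0,s))$. Let $\Lambda\ge2$ bound the absolute values of all coefficients and parameters below.*

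(a) *If $\rho,\eta\ge0$ and $\psi_{(0,0)},\psi_{(1,0)}\ge-\eta$ on $[\frac14,\frac34]\times[-\rho,\rho]$, then*
$$\rho\,|P_1(0,1)|\le\Lambda^C\eta^c .$$

(b) *If $\xi$ is a normal at the origin, then*
$$(-\psi_0(1,0))_+\,(-\xi_2)_+\,|\psi_0(0,1)|\le\Lambda^C\omega^c .$$

(c) *If $P_1=\lambda sq$ and $\psi_0\ge\mu sq$, where $\lambda,\mu\in\mathbb R$ and $q\ge0$ is a polynomial of degree at most $d$, then*
$$(-\mu)_+\,|P_1(0,1)|\le\Lambda^C\omega^c .$$

*Proof.* In each case, the admissible data form a closed semialgebraic set that depends only on $d$. By Lemma 3.1, it suffices to show that the left side vanishes when the right side does. We may assume $P\not\equiv0$.

(a) Let $\eta=0<\rho$. By taking convex combinations and using Lemma 2.2(a), both $(\frac13,0)$ and $(\frac23,0)$ are Minty points. Lemma 2.2(c) gives $P_1\equiv0$.

(b) If the left side is positive, Lemma 2.2(b) applies with $h=(0,1)$ and gives $\omega>0$.

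(c) Suppose that $\mu<0$ and $P_1(0,1)\ne0$. Then $(\mu/\lambda,0)$ is a Minty point, so the origin is not one, by Lemma 2.2(c). The vector $(0,\mu)$ is a normal at the origin. Again Lemma 2.2(b) gives $\omega>0$. □

**Lemma 3.3.** *In the setting of Theorem 3.1, let $K$ have interior points, and let $A,L$ be short and satisfy (2.4). Let $D$ be convex with $K\subset D\subset\{\|y\|\le M\}$, and let $0<\eta\le1$. If $x$ is flat, $\operatorname{dist}(x,K)\le\eta$, and $\psi_x\ge-\eta$ on $D$, then $\alpha_x\ge-M\eta^c$ on $D$.*

*Proof.* Choose a unit vector $u\in L\cap L_0^\perp$ with $\ell_u(x)=0$. Within $L$, the subspace $L_0$ is defined by the equations $\langle F(z),w\rangle=0$, $z\in Z$. So Lemma 2.1(a) gives $\max_{z\in Z}|\langle F(z),u\rangle|\ge1/M$.

Let $y\in D$ and $0<\rho\le1$. By Lemma 2.1(c), some point $y'=(1-\rho)y+\rho z\in D$ satisfies $|\langle F(y'),u\rangle|\ge\rho^{d+1}/M$. The segment $[x,y']$ lies within distance $\eta$ of $D$, so $\psi_x\ge-M\eta$ on it.

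Pull back by $(t,s)\mapsto x+tu+s(y'-x)$. As in (2.7), Lemma 3.2(c) applies with $\lambda=\ell_u(y')$ and $\mu=\alpha_x(y')$. All its data are bounded by $M$, by Lemma 2.4(c). Hence
$$-\alpha_x(y)\le M\rho+M\rho^{-d-1}\eta^c .$$
Take $\rho=\eta^{c/(d+2)}$. □

*Proof of Theorem 3.1.* We may assume that $K$ has interior points. Fix $x\in K$ and a solution $x^*$, and put $v=x-x^*$. Since $\operatorname{diam}K\le M$, we may assume $0<\gamma(x)\le1/M$, with $M$ as large as needed. Call a quantity *small* if its size is at most $M\gamma(x)^c$.

*Step 1: the direction $v$ is close to a short subspace satisfying (2.4).* Write $K=\{y:g_i(y)\ge0\text{ for all }i\}$, with $g_i$ the given affine functions. Let $c_0$ be the exponent in Lemma 3.2(a), and put
$$\tau=\gamma(x)^{c_0/2},\qquad J=\{i:g_i(x)+g_i(x^*)\le\tau\},\qquad A=\{y:g_i(y)=0\text{ for }i\in J\}.$$
By Lemma 2.1(a), $A$ is nonempty and contains a point $x_0$ with $\|x_0-x^*\|\le M\tau$. Let $L$ be the largest subspace satisfying (2.4). It is defined by the short equations
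$$\langle\nabla g_i,w\rangle=0\quad(i\in J),\qquad\langle F(z),w\rangle=0\quad(z\in Z_A).\tag{3.1}$$

Fix $z\in Z_A$ and put $h=z-x_0$. Translation along $h$ does not change $g_i$ for $i\in J$. For $i\notin J$ and $\frac14\le t\le\frac34$, we have $g_i(x^*+tv)\ge\tau/4$. Therefore $x^*+tv+sh\in K$ for these $t$ and for $|s|\le\tau/M$.

Apply Lemma 3.2(a) to the pull-back by $(t,s)\mapsto x^*+tv+sh$, with $\eta=\gamma(x)$. We obtain $|\langle F(x^*+h),v\rangle|\le M\tau$, and so $|\langle F(z),v\rangle|\le M\tau$. Also $|\langle\nabla g_i,v\rangle|\le\tau$ for $i\in J$. By (3.1) and Lemma 2.1(a), there is $l\in L$ with $v-l$ small.

If $L=L_0$, then $(x^*+L)\cap K$ consists of solutions, and Lemma 2.1(a) finishes the proof. Assume $L\ne L_0$.

*Step 2: a first correction.* For an affine function $\alpha$ that is nonnegative on $K$, consider the system
$$w\in L,\qquad x^*+w\in K,\qquad\ell_w(y)\le\alpha(y)\ \text{ for all vertices }y\text{ of }K.\tag{3.2}$$
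It is satisfied by $w=0$. Its coefficient vectors are short and do not depend on $\alpha$.

The flat point $x_0+l$ is at small distance from $x$. By Lemmas 3.3 and 2.4(b),
$$\alpha_{x_0}-\ell_l\ge-M\gamma(x)^c\quad\text{on }K.\tag{3.3}$$
Next, $\psi_{x^*}\ge0$ on the convex set
$$D=\{y:\langle F(x^*),y-x^*\rangle\ge0,\ \|y-x^*\|\le1+\operatorname{diam}K\}\supset K .$$
Apply Lemma 3.3 to $x_0$ and $D$. It shows that $\langle\nabla\alpha_{x_0},h\rangle\ge-M\gamma(x)^c$ whenever $\|h\|\le1$ and $\langle F(x^*),h\rangle\ge0$. Equivalently, the distance from $\nabla\alpha_{x_0}$ to the cone $\mathbb R_+F(x^*)$ is small.

Thus, for some $\kappa\ge0$, the function $\alpha=\kappa\langle F(x^*),\cdot-x^*\rangle$ differs from $\alpha_{x_0}$ on $K$ by a small amount. By (3.3), the violation of (3.2) at $l$ is small. Lemma 2.1(a) gives a solution $l_1$ of (3.2) with $l_1-l$ small.

*Step 3: an exact solution.* If $F(x^*)=0$ or $l_1\in L_0$, then $\ell_{l_1}\le0$ on $K$. By (2.5), $x^*+l_1$ is a solution, and we are done.

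Otherwise $q(x^*)>0$ and $l_1\notin L_0$. Since $x^*+l_1\in K$,
$$q(x^*)\ell_{l_1}(x^*)=\langle F(x^*),l_1\rangle\ge0 .$$
On the other hand, (3.2) gives $\ell_{l_1}(x^*)\le\alpha(x^*)=0$. Hence $\ell_{l_1}(x^*)=0$, and both $x^*$ and $x^*+l_1$ are flat.

Apply Lemma 3.3 at $x^*+l_1$, which is at small distance from $x$. With Lemma 2.4(b), it gives $\alpha_{x^*}-\ell_{l_1}\ge-M\gamma(x)^c$ on $K$. So (3.2) with $\alpha=\alpha_{x^*}$ has a solution $l_2$ with $l_2-l_1$ small. By Lemma 2.4(a), $x^*+l_2\in\mathrm{SOL}(K,F)$. Its distance from $x$ is small. □

## 4. Convergence theorems

We now state the main result. Running time refers to the Turing model.

**Theorem 4.1.** *For each fixed $d$ there is a deterministic algorithm with the following property. Its input consists of a positive integer $k$, a nonempty polyhedron $K\subset\mathbb R^n$, and a polynomial map $F$ of degree at most $d$ that is pseudomonotone on $\mathbb R^n$, with rational data of size $\sigma$. In time polynomial in $\sigma$ and $k$, it decides whether $\mathrm{VI}(K,F)$ is solvable. If so, it returns a rational point $x\in K$ with*
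$$\|x-\bar x\|\le2^{-k},$$
*where $\bar x=\lim_{\varepsilon\to0^+}x(\varepsilon)$ is the least-norm solution.*

Let $R=2^{\sigma^C}$ be an integer bound from Theorem 2.1, large enough that
$$K'=K\cap[-3R,3R]^n$$
is nonempty. In this section $\gamma$ is the dual gap function of $K'$. The next two lemmas assume the hypotheses of Theorem 4.1.

**Lemma 4.1.** (a) *If $\mathrm{SOL}(K,F)\ne\emptyset$, then $\mathrm{SOL}(K',F)=\mathrm{SOL}(K,F)\cap K'$. Otherwise every point of $\mathrm{SOL}(K',F)$ has norm at least $3R$.*

(b) *Let $\bar x'$ be the least-norm solution on $K'$. If $x\in K'$, $\gamma(x)\le\eta$ and $\|x\|\le\|\bar x'\|+\eta$, then $\|x-\bar x'\|\le M\eta^c$.*

*Proof.* (a) A solution on $K'$ in the interior of the cube is a solution on $K$. This proves the second assertion. If $\bar x$ exists, it lies in that interior. By convexity, every solution on $K'$ is then a limit of such interior solutions.

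(b) We may assume $\eta\le1$. By Theorem 3.1, some $z\in\mathrm{SOL}(K',F)$ lies within $M\eta^c$ of $x$. Since $\bar x'$ is the projection of the origin onto this convex set,
$$\|z-\bar x'\|^2\le\|z\|^2-\|\bar x'\|^2\le M\eta^c. \qquad\square$$

Evaluating $\gamma$ is a nonconcave maximization problem. The following substitute is enough.

**Lemma 4.2.** *Suppose that $K'$ has interior points. For rational $\theta\in(0,1)$ there is a rational number $\theta'=(\theta/M)^C$ with the following property. Given a rational $x\in K'$, one can in polynomial time either assert correctly that $\gamma(x)<\theta$, or find a rational $y\in K'$ with $\psi_x(y)\le-\theta'$.*

*Proof.* If $F(x)=0$, then $\gamma(x)=0$. Otherwise compute a vertex $y_1$ minimizing $\langle F(x),\cdot\rangle$ on $K'$. Put $\xi=F(x)/\|F(x)\|$, which is a normal at $x$.

Suppose that $\psi_x(y_0)\le-\theta$ for some $y_0\in K'$. Then $\psi_x<0$ on a ball of radius $\theta/M$ about $y_0$. By pseudomonotonicity, $\langle\xi,y-x\rangle<0$ on that ball. Hence
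$$\langle\xi,x-y_1\rangle\ge\langle\xi,x-y_0\rangle\ge\theta/M .$$
Take $Z\subset K'$ from Lemma 2.1(c). For a suitable $\rho=\theta/M$, all points $y=(1-\rho)y_1+\rho z$, $z\in Z$, still satisfy a bound $\langle\xi,x-y\rangle\ge\theta/M$. At least one of them has $|\psi_x(y)|\ge\theta\rho^{d+1}/M$.

Apply Lemma 3.2(b) to the pull-back by $(t,s)\mapsto x+t(y_0-x)+s(y-x)$. It gives $\min_{[x,y]}\psi_x\le-2\theta'$, with $\theta'$ of the stated form and independent of $x$.

The procedure therefore minimizes $\psi_x$, within $\theta'$, on each of these polynomially many segments. Each is a problem of bounded degree in one variable. If no value at most $-\theta'$ is found, then $\gamma(x)<\theta$. □

*Proof of Theorem 4.1.* By Lemma 4.1(a), it suffices to approximate $\bar x'$ within $2^{-k}$. Comparing the norm of the output with $2R$ then decides solvability.

We work in short coordinates on the affine hull of $K'$, which we may assume has positive dimension. The squared norm becomes a convex quadratic function in these coordinates.

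We use the central-cut ellipsoid method [9, Theorem 3.2.1] in the following form. It starts from a given ball and queries rational points $x$. Each query is answered by a nonzero rational vector $e$, defining the cut $\langle e,z-x\rangle\le0$. After polynomially many queries, of polynomial bit length, the points of the ball that satisfy all the cuts have volume below a prescribed rational bound. As in [2], some cuts will be values of $F$ at auxiliary points.

Choose $\theta$ so that Lemma 4.1(b), with $\eta=\theta$, gives accuracy $2^{-k}$. We can do this with $\log(1/\theta)$ polynomial in $\sigma$ and $k$. Start from a ball containing $K'$, and answer a query $x$ as follows.

1. If $x\notin K'$, use a violated constraint.
2. If $x\in K'$ and Lemma 4.2 returns $y$, use $e=F(y)$.
3. Otherwise record $x$, and use the gradient of the squared norm at $x$. If that gradient is zero, stop; then $\|x\|\le\|\bar x'\|$.

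Put $B=(1-r)\bar x'+rK'$. For a suitable $r=\min\{\theta,\theta'\}/M$, all $z\in B$ satisfy
$$\gamma(z)<\theta',\qquad\|z\|\le\|\bar x'\|+\theta .$$
Cuts of the first kind retain $B$. So do those of the second kind, since
$$\langle F(y),z-x\rangle\le\gamma(z)+\psi_x(y)<0 .$$

The volume of $B$ is at least $r^n/M$. Run the method until the remaining volume is smaller. Unless it has stopped, a cut of the third kind has removed some $z\in B$. The corresponding recorded point has norm at most $\|z\|$.

In either case, a recorded point $x$ of least norm satisfies $\gamma(x)<\theta$ and $\|x\|\le\|\bar x'\|+\theta$. Lemma 4.1(b) completes the proof. □

The same estimates give rates for regularization, with exponents independent of the dimension. Regularization of the dual gap function, used in (a), is studied for monotone problems in [6].

**Theorem 4.2.** *Let $K$ and $F$ be as in Theorem 4.1, let $\mathrm{SOL}(K,F)\ne\emptyset$, and let $\varepsilon>0$.*

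(a) *The unique minimizer $z(\varepsilon)$ of $\gamma+\varepsilon\|\cdot\|^2$ on $K'$ satisfies $\|z(\varepsilon)-\bar x\|\le2^{\sigma^C}\varepsilon^c$.*

(b) *If $F$ is also monotone on $K$, the Tikhonov trajectory satisfies $\|x(\varepsilon)-\bar x\|\le2^{\sigma^C}\varepsilon^c$.*

*Proof.* In (a), comparison with $\bar x$ gives $\|z(\varepsilon)\|\le\|\bar x\|$ and $\gamma(z(\varepsilon))\le\varepsilon R^2$. In (b), Theorem 1.2 gives $\|x(\varepsilon)\|\le\|\bar x\|$, and for $y\in K'$,
$$\langle F(y),x(\varepsilon)-y\rangle\le\langle F(x(\varepsilon)),x(\varepsilon)-y\rangle\le\varepsilon\langle x(\varepsilon),y-x(\varepsilon)\rangle\le M\varepsilon .$$
Apply Lemma 4.1 in both cases. □

## 5. Examples

One may ask *whether Theorem 4.2(b) holds without monotonicity*. It does not. The following example also shows why the usual residual cannot replace the dual gap.

**Example 5.1.** On $K=\mathbb R^{n+1}$, write $x=(x_0,\dots,x_n)$, $e_0=(1,0,\dots,0)$ and $z=x-e_0$. Put
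$$G(x)=(1+3\|z\|^2)z-(0,z_0^3,\dots,z_{n-1}^3),$$
$$p(x)=(2x_0-1)^2+z_n^2+\sum_{i=1}^n\big(2(1+3\|z\|^2)z_i-z_{i-1}^3\big)^2 .$$
The symmetric part of the Jacobian of $G$ is at least $I$, and $G(e_0)=0$. A zero of $p$ would satisfy both $z_n=\dots=z_0=0$ and $x_0=\frac12$, so $p>0$. Hence $F=pG$ is pseudomonotone on the whole space. It has degree $9$ and size polynomial in $n$, and $\bar x=e_0$.

The Tikhonov trajectory of $G$ runs continuously from $0$ to $e_0$. So there are $\hat x$ and $\eta>0$ with $\hat x_0=\frac12$ and $G(\hat x)+\eta\hat x=0$. These equations give $\eta=1+3\|\hat z\|^2$ and $2\eta\hat z_i=\hat z_{i-1}^3$. Thus $\eta<2$ and $p(\hat x)=\hat z_n^2\le4^{-3^n}$. Consequently
$$F(\hat x)+\varepsilon\hat x=0\quad\text{for some }0<\varepsilon<2\cdot4^{-3^n},\qquad\text{although}\quad\|\hat x-\bar x\|\ge\tfrac12 .$$
The residual $\|F(\hat x)\|$ is also doubly exponentially small.

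Next we ask *whether pseudomonotonicity on $K$ alone suffices in Theorem 2.1*. Both conclusions fail, even for quadratic operators monotone on $K$.

**Example 5.2.** We use the classical device of repeated squaring. Let
$$K=\{(x,\lambda)\in\mathbb R^n\times\mathbb R^{n-1}:x_1\ge2,\ \lambda\ge0\},\qquad\Phi(x,\lambda)=\sum_{i<n}\lambda_i(x_i^2-x_{i+1}).$$
The operator $F=(\nabla_x\Phi,-\nabla_\lambda\Phi)$ is monotone on $K$. Every solution satisfies $x_{i+1}\ge x_i^2$ for all $i$, and every $(x,0)\in K$ with this property is a solution. So the least-norm solution has norm at least $2^{2^{n-1}}$.

Likewise, $F(x)=(1+2x_2(x_1-1),\,-(x_1-1)^2)$ is monotone on $\mathbb R^2_+$ and satisfies condition (ii) at $(1,0)$, but the problem has no solution; see Megiddo [14].

Finally, our class contains more than the positive multiples of monotone operators.

**Example 5.3.** On $\mathbb R^2$, let $Jz=(-z_2,z_1)$ and $F(z)=\|z\|^2Jz+z_2^2z$. It suffices to check pseudomonotonicity on lines, and for lines through the origin this is immediate.

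In polar coordinates $(r,\vartheta)$, put $h=\sin^2\vartheta$ and $G=F/r^2=Jz+hz$. The vectors orthogonal to $G(z)$ are the multiples of $w=z-hJz$, and
$$\langle DG(z)w,w\rangle=hr^2(1+h^2-\sin2\vartheta).$$
This is positive unless $h=0$, in which case $z+\mathbb Rw$ passes through the origin. On every other line, the tangential component of $G$ therefore has positive derivative at each of its zeros. So $F$ is pseudomonotone.

Suppose that $T=\lambda F$ is monotone for a continuous $\lambda>0$. Write $T(t,0)=(0,\mu(t))$. Monotonicity gives
$$tT_1(z)+\mu(t)z_2\le\langle T(z),z\rangle\qquad\text{for all }t,z .$$
Taking $z_2=\pm1$ shows that $\mu(t)-\kappa t$ is bounded for some $\kappa$. It follows that $T_1(z)=-\kappa z_2$. The continuous monotone map $T-\kappa J$ has zero first component, so its second component does not depend on $z_1$. Hence $F_2/F_1$ is affine on the line $z_2=1$. But there it equals $-(z_1^3+z_1+1)/(z_1^2-z_1+1)$, a contradiction.

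The descent in Lemma 2.5 and the exponents in Lemma 3.2 are among the places where we need $d$ to be fixed.

**Open question.** *Does Theorem 4.1 remain true when the degree is part of the input and is written in unary?*
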